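\documentclass[pmlr]{jmlr}

\usepackage{amsfonts}
\usepackage{mathtools}
\usepackage{booktabs}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\renewcommand{\Pr}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Transported Beta Laws via Elementary Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For continuous i.i.d.\ scores, the coverage of a split conformal threshold, given the calibration sample, has a beta law. Ramos, Graziadei and Cabezas showed that, for arbitrary scores, the Wasserstein distance to this law controls both the marginal coverage gap and the probability of bad calibration. They also bounded that distance for mixing processes. Their proofs use Kantorovich--Rubinstein duality, the optimality of monotone transport, and two Berry--Esseen theorems for sample quantiles. We prove the same statements without these tools. The two coverage theorems follow from standard one-line inequalities that hold for every coupling. The larger saving is in the mixing bound, which follows from Chebyshev's inequality, with an explicit constant and under weaker assumptions. As a supplement, we add the ordinary central limit theorem and identify the exact first-order size of the calibration term.
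\end{abstract}

\section{Introduction}

Split conformal prediction turns held-out scores into a threshold for future ones \citep{vovk2005}. Given calibration scores \(T_1,\ldots,T_n\) and a level \(\gamma\in(0,1)\), it accepts a test score \(\widetilde T\) when
\[
    \widetilde T\leq T_{(k_\gamma)},
    \qquad
    k_\gamma=\lceil(n+1)\gamma\rceil,
\]
where \(T_{(k)}\) is the \(k\)-th smallest calibration score. The probability of acceptance, given the calibration sample, is a random variable. For continuous i.i.d.\ scores and the threshold \(T_{(k)}\), its law is \(\beta_{n,k}=\operatorname{Beta}(k,n+1-k)\). In general it has some other law \(\nu_{n,k}\).

The main theorem of \citet{ramos2026}, their \emph{Wasserstein Coverage Gap} theorem, states that
\[
    \left|\Pr{\widetilde T\leq T_{(k)}}-\frac{k}{n+1}\right|
    \leq
    W_1(\nu_{n,k},\beta_{n,k}).
\]
A companion theorem compares the lower tails of the two laws. To apply either result one needs a bound on the distance, and for mixing processes they derive one from the Berry--Esseen theorem of \citet{lahiri2009}. We give elementary proofs of all these results.

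We make three contributions. First, we prove the main theorem and its companion, at full strength, from the definition of \(W_p\) alone (Theorems~\ref{thm:gap} and~\ref{thm:bad}). Second, we prove the bounds for dependent calibration without any limit theorem (Proposition~\ref{prop:be} and Theorem~\ref{thm:mixing}). The observation is that two laws concentrated around the same point are close, whatever their shapes, so Gaussian approximation is unnecessary. Third, we use the same estimate for dominated convergence and replace the \(O(n^{-1/2})\) remainder of the mixing bound by \(o(n^{-1/2})\) (Theorem~\ref{thm:limit}). Only this supplement uses a cited limit theorem, and no other result depends on it. Table~\ref{tab:tools} compares the ingredients.

\begin{table}[h]
\centering
\small
\begin{tabular}{p{.25\textwidth}p{.40\textwidth}p{.24\textwidth}}
\toprule
Result & \citet{ramos2026} & This paper\\
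\midrule
Coverage gap & Kantorovich--Rubinstein duality; monotonicity of \(W_p\) in \(p\) & Jensen's inequality\\
Bad calibration & Optimality of monotone transport; Markov's inequality & One pointwise inequality\\
Quantile-to-beta bound & Berry--Esseen for i.i.d.\ quantiles; distance between normal laws & Beta mean and variance\\
Mixing bound & The preceding row; Berry--Esseen for mixing quantiles & Chebyshev's inequality\\
\bottomrule
\end{tabular}
\caption{Principal tools behind each result.}
\label{tab:tools}
\end{table}

These savings differ in size. The original proofs of the two coverage theorems are already short once transport theory is granted. The coupling arguments that replace them are standard, and we claim no new idea there, only the removal of that theory. The substantial reduction is in the mixing bound, where a few lines replace a theorem proved by Edgeworth-expansion techniques.

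\subsection{Related work}

\paragraph{The law of realized coverage.}
The i.i.d.\ beta law goes back, in conformal prediction, to \citet{vovk2012}. The comparison on the coverage scale is due to \citet{ramos2026}, the closest earlier work. So are the statements of Theorems~\ref{thm:gap} and~\ref{thm:bad}, the form of Proposition~\ref{prop:be}, and the three settings of Section~\ref{sec:applications}. For independent clusters, \citet{noonan2026} proves asymptotic normality of the realized coverage and convergence of its rescaled variance, without a Berry--Esseen theorem. That proof inverts a count, bounds the variance of count increments, and controls the tails by Hoeffding's inequality. Our proof of Theorem~\ref{thm:limit} follows the same plan, with Chebyshev's inequality for the tails.

\paragraph{Couplings and sample quantiles.}
Bounding a difference of means by the cost of a coupling is the easy direction of Kantorovich duality \citep{villani2009}. Markov's inequality under a coupling is the usual way to compare the Prokhorov and Wasserstein metrics \citep{gibbs2002}. Reading the tails of an order statistic from those of a count is a textbook device \citep[Section~2.3]{serfling1980}, and the variance-of-increments argument comes from \citet{ghosh1971}. Asymptotic normality of sample quantiles under mixing is also classical \citep{sen1972,sun2006}.

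\paragraph{Conformal prediction under dependence.}
Coverage bounds for dependent data are given by \citet{oliveira2024} through concentration and decoupling, and by \citet{barber2026} under \(\beta\)-mixing. \citet{zhai2026} obtain explicit non-asymptotic marginal bounds from an \(L^2\) dependence measure of the threshold indicators, a hypothesis close in spirit to ours. For marginal coverage alone, the bounds of \citet{barber2026} can be much smaller than \(n^{-1/2}\), and we do not improve on them. Our estimates concern the distance between the two coverage laws.

\section{Background}

We fix notation and collect the elementary facts used in the proofs.

\subsection{Conformal prediction}

Let \(\mathcal C_n=(T_1,\ldots,T_n)\) and \(\widetilde T\) have an arbitrary joint law. For \(1\leq k\leq n\), put
\[
    D_{n,k}:=\Pr{\widetilde T\leq T_{(k)}\,\middle|\,\mathcal C_n},
    \qquad
    \nu_{n,k}:=\mathcal L(D_{n,k}).
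\]
The marginal coverage is
\[
    \operatorname{Cov}(k):=\Pr{\widetilde T\leq T_{(k)}}=\E{D_{n,k}}.
\]
Covariances are written \(\operatorname{cov}\), in lower case.

The law \(\beta_{n,k}\) is that of the \(k\)-th smallest of \(n\) independent uniform variables on \([0,1]\). A variable \(B_{n,k}\) with this law satisfies
\begin{equation}\label{eq:moments}
    \E{B_{n,k}}=\frac{k}{n+1},
    \qquad
    \operatorname{Var}(B_{n,k})
    =\frac{k(n+1-k)}{(n+1)^2(n+2)}
    \leq\frac1{4n}.
\end{equation}
Whenever \(k_\gamma\) appears we assume \(k_\gamma\leq n\), which holds for all large \(n\). By its definition,
\begin{equation}\label{eq:rounding}
    0\leq\frac{k_\gamma}{n+1}-\gamma<\frac1{n+1}.
\end{equation}

\subsection{Couplings and Wasserstein Distance}

A coupling of two laws \(\mu,\nu\) on \([0,1]\) is a random pair \((X,Y)\) with \(X\sim\mu\) and \(Y\sim\nu\). For \(p\geq1\),
\[
    W_p(\mu,\nu):=\inf_{(X,Y)}\left(\E{|X-Y|^p}\right)^{1/p},
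\]
where the infimum runs over all couplings. The two coverage theorems use only this definition. For dependent calibration we also use a classical formula in terms of the distribution functions \(F_\mu\) and \(F_\nu\) \citep{vallender1974}.

\begin{lemma}[Area Formula]\label{lem:area}
For laws \(\mu,\nu\) on \([0,1]\),
\[
    W_1(\mu,\nu)=\int_0^1|F_\mu(t)-F_\nu(t)|\,dt.
\]
In particular, \(W_1\) satisfies the triangle inequality.
\end{lemma}

Appendix~\ref{app:area} recalls the short proof.

\section{An Elementary Route to the Transport Bounds}

\subsection{Coverage Guarantees}

We begin with the main theorem of \citet{ramos2026}. It makes no assumption on the joint law of the scores.

\begin{theorem}[Wasserstein Coverage Gap]\label{thm:gap}
For every \(1\leq k\leq n\) and every \(p\geq1\),
\[
    \left|\operatorname{Cov}(k)-\frac{k}{n+1}\right|
    \leq W_p(\nu_{n,k},\beta_{n,k}).
\]
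Hence the left side is at most \(W_1(\nu_{n,k},\beta_{n,k})\), and it is at most \(\rho\) whenever \(W_p(\nu_{n,k},\beta_{n,k})\leq\rho\) for some \(p\geq1\). When the latter holds for \(k=k_\gamma\),
\[
    |\operatorname{Cov}(k_\gamma)-\gamma|\leq\rho+\frac1{n+1}.
\]
\end{theorem}

See Appendix~\ref{app:gap} for the proof. The gap equals \(|\E{X-Y}|\) under every coupling of the two laws, so Jensen's inequality bounds it by the cost of each one.

The companion theorem can likewise be checked one coupling at a time. There is no need to construct an optimal coupling, or to know that one exists.

\begin{theorem}[Bad Calibration Probabilities]\label{thm:bad}
Suppose that \(W_p(\nu_{n,k},\beta_{n,k})\leq\rho\) for some \(p\geq1\). For all \(t\in[0,1]\) and \(\varepsilon>0\),
\[
    \Pr{D_{n,k}\leq t}
    \leq
    \Pr{B_{n,k}\leq t+\varepsilon}
    +\left(\frac{\rho}{\varepsilon}\right)^p.
\]
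\end{theorem}

This is proved in Appendix~\ref{app:bad}.

\subsection{Chebyshev Transport for Dependent Calibration}

We next bound the distance itself. Let \(U_1,\ldots,U_n\) each be uniform on \([0,1]\), with arbitrary dependence, and set
\[
    N_n(t):=\sum_{i=1}^n\ind{U_i\leq t}.
\]
In applications \(U_i=F_T(T_i)\), where \(F_T\) is the common continuous distribution function of the scores. If \(\widetilde T\sim F_T\) is independent of \(\mathcal C_n\), then \(D_{n,k}=F_T(T_{(k)})=U_{(k)}\).

\begin{proposition}[Variance-to-Beta Transport]\label{prop:variance}
Let \(v\geq1/4\) satisfy \(\operatorname{Var}(N_n(t))\leq nv\) for all \(t\in[0,1]\). Then, for \(1\leq k\leq n\) and \(t\in[0,1]\),
\begin{equation}\label{eq:envelope}
    \left|\Pr{U_{(k)}\leq t}-\Pr{B_{n,k}\leq t}\right|
    \leq
    \min\left\{1,\frac{v}{n(t-k/n)^2}\right\},
\end{equation}
where the right side is read as \(1\) at \(t=k/n\). Consequently,
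\[
    W_1\!\left(\mathcal L(U_{(k)}),\beta_{n,k}\right)\leq4\sqrt{\frac vn}.
\]
\end{proposition}

Appendix~\ref{app:variance} contains the proof. An i.i.d.\ sample also satisfies the variance hypothesis, so a single use of Chebyshev's inequality handles both laws.

\subsection{Transport under a Berry--Esseen Hypothesis}

\citet{ramos2026} pass through a proposition that takes a normal approximation as its hypothesis. Our route to the mixing bound skips it, but it too has an elementary proof. Write \(\Phi\) for the standard normal distribution function and \(s_\gamma:=\sqrt{\gamma(1-\gamma)}\).

\begin{proposition}[Quantile-to-Beta Transport]\label{prop:be}
Suppose that, for some \(\tau_\gamma>0\) and \(a_n\geq0\),
\[
    \sup_{x\in\mathbb R}
    \left|\Pr{\sqrt n\,(U_{(k_\gamma)}-\gamma)\leq x}-\Phi(x/\tau_\gamma)\right|
    \leq a_n.
\]
Then
\[
    W_1\!\left(\mathcal L(U_{(k_\gamma)}),\beta_{n,k_\gamma}\right)
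    \leq
    a_n+\sqrt{\frac{2}{\pi n}}\,|\tau_\gamma-s_\gamma|+\frac{3}{2\sqrt n}.
\]
\end{proposition}

We prove this in Appendix~\ref{app:be}. The original statement has an unspecified \(O(n^{-1/2})\) in place of the last term.

\section{Applications}\label{sec:applications}

\subsection{Equality under Distribution Shift}

Let the calibration scores be i.i.d.\ with continuous distribution function \(F_T\), and let \(\widetilde T\sim F_{\widetilde T}\) be independent of them. Put \(B=F_T(T_{(k)})\sim\beta_{n,k}\) and \(h=F_{\widetilde T}\circ F_T^{-1}\), where \(F_T^{-1}\) is the quantile function. Since \(F_T^{-1}(F_T(T_i))=T_i\) almost surely, we have \(D_{n,k}=h(B)\) almost surely. If \(h(u)-u\) does not change sign on \((0,1)\), the coupling \((h(B),B)\) gives
\[
    W_1(\nu_{n,k},\beta_{n,k})
    \leq\E{|h(B)-B|}
    =\left|\operatorname{Cov}(k)-\frac{k}{n+1}\right|.
\]
Theorem~\ref{thm:gap} is the reverse inequality, so equality holds. The sign condition is met by any two half-normal laws, because their distribution functions are ordered. This recovers the scale-shift identity of \citet{ramos2026} without the monotone transport theorem.

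\subsection{Clustered Calibration}

Suppose that the \(n=mb\) uniform variables form \(b\) independent clusters of size \(m\), with any dependence inside a cluster. Each cluster contributes to \(N_n(t)\) a count in \([0,m]\), whose variance is at most \(m^2/4\). Proposition~\ref{prop:variance} therefore applies with \(v=m/4\), and
\[
    W_1\!\left(\mathcal L(U_{(k)}),\beta_{n,k}\right)\leq\frac{2}{\sqrt b}.
\]
This includes the perfectly replicated clusters of \citet{ramos2026}.

\subsection{Stationary Mixing Processes}

Let \((T_i)_{i\in\mathbb Z}\) be strictly stationary with continuous marginal \(F_T\), and put \(U_i=F_T(T_i)\). Write \(D^{(\ell)}_{n,k}\) for the realized coverage of the test score \(T_{n+\ell}\). We keep the decoupling hypothesis of \citet{ramos2026}, namely that a number \(\Delta_\ell\) is given with
\begin{equation}\label{eq:decoupling}
    W_1\!\left(\mathcal L(D^{(\ell)}_{n,k}),\mathcal L(U_{(k)})\right)\leq\Delta_\ell.
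\end{equation}
They further assume that \((U_i)\) is strongly mixing and satisfies conditions (C.1)--(C.5) of \citet{lahiri2009}, and they conclude that
\begin{equation}\label{eq:original}
    W_1\!\left(\mathcal L(D^{(\ell)}_{n,k_\gamma}),\beta_{n,k_\gamma}\right)
    \leq
    \Delta_\ell+\sqrt{\frac{2}{\pi n}}\,|\tau_\gamma-s_\gamma|+O(n^{-1/2}).
\end{equation}
The implied constant depends on the process and on \(\gamma\), and
\[
    \tau_\gamma^2:=\sum_{j\in\mathbb Z}
    \operatorname{cov}\left(\ind{U_0\leq\gamma},\ind{U_j\leq\gamma}\right).
\]

We need only a condition on pairs of scores. For \(j\geq0\), define
\[
    \theta(j):=\sup_{s,t\in[0,1]}
    \left|\operatorname{cov}\left(\ind{U_0\leq s},\ind{U_j\leq t}\right)\right|,
    \qquad
    v:=\frac14+2\sum_{j\geq1}\theta(j).
\]

\begin{theorem}[Finite-Sample Mixing Bound]\label{thm:mixing}
If \(v<\infty\) and \eqref{eq:decoupling} holds, then for all \(1\leq k\leq n\),
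\[
    W_1\!\left(\mathcal L(D^{(\ell)}_{n,k}),\beta_{n,k}\right)
    \leq\Delta_\ell+4\sqrt{\frac vn}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:mixing}, is a variance computation.

To compare the hypotheses, let \(\alpha_{\mathrm{mix}}(j)\) be the supremum of \(|\Pr{A\cap A'}-\Pr{A}\Pr{A'}|\) over \(A\in\sigma(T_i:i\leq0)\) and \(A'\in\sigma(T_i:i\geq j)\). By definition \(\theta(j)\leq\alpha_{\mathrm{mix}}(j)\), so summable mixing coefficients suffice. The rate condition (C.2) asks for decay faster than \(j^{-12}\). \citet{lahiri2009} also allow that rate to be imposed on auxiliary \(\sigma\)-fields, and Appendix~\ref{app:conditions} checks that \(v<\infty\) in that formulation too.

Theorem~\ref{thm:mixing} thus applies under the hypotheses of \eqref{eq:original}. It implies \eqref{eq:original}, since \(4\sqrt{v/n}=O(n^{-1/2})\) and the middle term there is nonnegative. With \(\rho=\Delta_\ell+4\sqrt{v/n}\) and \(\eta\in(0,\gamma)\), Theorems~\ref{thm:gap} and~\ref{thm:bad} give
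\[
\begin{aligned}
    \left|\Pr{T_{n+\ell}\leq T_{(k_\gamma)}}-\gamma\right|
    &\leq\rho+\frac1{n+1},\\
    \Pr{D^{(\ell)}_{n,k_\gamma}\leq\gamma-\eta}
    &\leq\Pr{B_{n,k_\gamma}\leq\gamma-\eta/2}+\frac{2\rho}{\eta}.
\end{aligned}
\]

\subsubsection{Supplement: the first-order constant}

The middle term of \eqref{eq:original} has the same order as the remainder, so that inequality does not show it to be the leading term. The next result does.

\begin{theorem}[Exact First-Order Distance]\label{thm:limit}
If \(\sum_{j\geq1}\alpha_{\mathrm{mix}}(j)<\infty\) and \(\tau_\gamma>0\), then
\[
    \lim_{n\to\infty}\sqrt n\,
    W_1\!\left(\mathcal L(U_{(k_\gamma)}),\beta_{n,k_\gamma}\right)
    =\sqrt{\frac2\pi}\,|\tau_\gamma-s_\gamma|.
\]
Under \eqref{eq:decoupling}, it follows that
\[
    \left|
    W_1\!\left(\mathcal L(D^{(\ell)}_{n,k_\gamma}),\beta_{n,k_\gamma}\right)
    -\sqrt{\frac{2}{\pi n}}\,|\tau_\gamma-s_\gamma|
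    \right|
    \leq\Delta_\ell+o(n^{-1/2}).
\]
\end{theorem}

Appendix~\ref{app:limit} derives this from \eqref{eq:envelope} and the central limit theorem for the single count \(N_n(\gamma)\).

\section{Conclusion}

The transported-beta guarantees can be proved with elementary inequalities alone. The two coverage theorems hold coupling by coupling, so the definition of \(W_p\) is enough for them. The \(n^{-1/2}\) bound under dependence needs only the variance of the empirical counts.

Gaussian approximation enters only when one wants the exact constant, and then a central limit theorem without a rate suffices. We have not optimized the constant \(4\), and we give no rate for the convergence in Theorem~\ref{thm:limit}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:area}}\label{app:area}

\begin{proof}
For \(x,y\in[0,1]\) we have \(|x-y|=\int_0^1|\ind{x\leq t}-\ind{y\leq t}|\,dt\). Every coupling therefore satisfies
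\[
    \E{|X-Y|}
    =\int_0^1\E{|\ind{X\leq t}-\ind{Y\leq t}|}dt
    \geq\int_0^1|F_\mu(t)-F_\nu(t)|\,dt.
\]
For \(X=F_\mu^{-1}(V)\) and \(Y=F_\nu^{-1}(V)\), with \(V\) uniform, the two events are \(\{V\leq F_\mu(t)\}\) and \(\{V\leq F_\nu(t)\}\). They are nested, so equality holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

\begin{proof}
Any coupling \((X,Y)\) of \(\nu_{n,k}\) and \(\beta_{n,k}\) has \(\E{X}=\operatorname{Cov}(k)\) and \(\E{Y}=k/(n+1)\). By Jensen's inequality,
\[
    \left|\operatorname{Cov}(k)-\frac{k}{n+1}\right|
    =\left|\E{X-Y}\right|
    \leq\left(\E{|X-Y|^p}\right)^{1/p}.
\]
Take the infimum over couplings. The statement for \(k_\gamma\) follows from \eqref{eq:rounding}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad}}\label{app:bad}

\begin{proof}
If \(x\leq t\) and \(y>t+\varepsilon\), then \(|x-y|>\varepsilon\). Hence, for all \(x\) and \(y\),
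\[
    \ind{x\leq t}\leq\ind{y\leq t+\varepsilon}+\frac{|x-y|^p}{\varepsilon^p}.
\]
Take expectations under a coupling of \(\nu_{n,k}\) and \(\beta_{n,k}\), and then the infimum over couplings.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:variance}}\label{app:variance}

\begin{proof}
Let \(e(t)\) denote the right side of \eqref{eq:envelope}. We have \(\{U_{(k)}\leq t\}=\{N_n(t)\geq k\}\) and \(\E{N_n(t)}=nt\). Chebyshev's inequality gives
\[
    \Pr{|N_n(t)-nt|\geq|k-nt|}\leq e(t).
\]
So \(\Pr{U_{(k)}\leq t}\) lies in \([0,e(t)]\) when \(t\leq k/n\), and in \([1-e(t),1]\) when \(t>k/n\). The same is true of \(\Pr{B_{n,k}\leq t}\), because the count of an i.i.d.\ uniform sample has variance \(nt(1-t)\leq nv\). This proves \eqref{eq:envelope}. With \(\sigma=\sqrt{v/n}\), Lemma~\ref{lem:area} now yields
\[
    W_1\!\left(\mathcal L(U_{(k)}),\beta_{n,k}\right)
    \leq\int_{\mathbb R}\min\left\{1,\frac{\sigma^2}{x^2}\right\}dx
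    =4\sigma.
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:be}}\label{app:be}

\begin{proof}
Write \(U=U_{(k_\gamma)}\) and \(B=B_{n,k_\gamma}\). Any coupling shows that the distance is at most \(\E{|U-\gamma|}+\E{|B-\gamma|}\). By \eqref{eq:moments} and \eqref{eq:rounding},
\[
    \E{|B-\gamma|}\leq\frac1{2\sqrt n}+\frac1{n+1}\leq\frac1{\sqrt n}.
\]
Let \(V\sim N(\gamma,\tau_\gamma^2/n)\). The distribution functions of \(U\) and \(V\) differ by at most \(a_n\), so
\[
\begin{aligned}
    \E{|U-\gamma|}
    &=\int_0^\gamma\Pr{U\leq t}dt+\int_\gamma^1\Pr{U>t}dt\\
    &\leq a_n+\E{|V-\gamma|}
    =a_n+\tau_\gamma\sqrt{\frac{2}{\pi n}}.
\end{aligned}
\]
Add the two bounds, and use \(\tau_\gamma\leq|\tau_\gamma-s_\gamma|+1/2\) and \(\sqrt{2/\pi}<1\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixing}}\label{app:mixing}

\begin{proof}
By stationarity,
\[
    \operatorname{Var}(N_n(t))
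    \leq nt(1-t)+2\sum_{j=1}^{n-1}(n-j)\theta(j)
    \leq nv.
\]
Apply Proposition~\ref{prop:variance}, then \eqref{eq:decoupling} and the triangle inequality.
\end{proof}

\subsection{Details for the Lahiri--Sun Conditions}\label{app:conditions}

Conditions (C.2) and (C.3) of \citet{lahiri2009}, applied to \((U_i)\), provide a constant \(C>0\), \(\sigma\)-fields \((\mathcal D_i)\), and variables \(U^\dagger_{i,m}\) with the following properties for \(m\geq1\). The strong mixing coefficients of \((\mathcal D_i)\) satisfy \(\alpha_{\mathcal D}(m)\leq Cm^{-12}\). Each \(U^\dagger_{i,m}\) is measurable with respect to \(\sigma(\mathcal D_{i-m},\ldots,\mathcal D_{i+m})\), and
\[
    \E{|U_i-U^\dagger_{i,m}|}\leq\delta_m^2,
    \qquad
    \delta_m:=Cm^{-12}.
\]
We check that these two conditions alone give \(v<\infty\).

The indicators \(\ind{U_i\leq t}\) and \(\ind{U^\dagger_{i,m}\leq t}\) can differ only if \(|U_i-t|\leq\delta_m\) or \(|U_i-U^\dagger_{i,m}|>\delta_m\). By uniformity and Markov's inequality, this has probability at most \(3\delta_m\). For any indicators \(I,I',J\) we also have \(|\operatorname{cov}(I-I',J)|\leq\E{|I-I'|}\).

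Given \(j\geq3\), take \(m=\lfloor j/3\rfloor\) and replace \(U_0\) and \(U_j\), one at a time, by \(U^\dagger_{0,m}\) and \(U^\dagger_{j,m}\). These depend on blocks of \(\sigma\)-fields at distance \(j-2m\geq m\). Therefore
\[
    \theta(j)\leq\alpha_{\mathcal D}(m)+6\delta_m\leq7C\lfloor j/3\rfloor^{-12},
\]
which is summable.

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We use the central limit theorem of \citet{ibragimov1962}; see also \citet[Theorem~18.5.4]{ibragimov1971}. It concerns a strictly stationary, bounded, centered sequence \((\xi_i)\) with summable strong mixing coefficients. The series \(\sigma^2=\sum_{j\in\mathbb Z}\E{\xi_0\xi_j}\) then converges, and if \(\sigma^2>0\), the sums \(n^{-1/2}\sum_{i=1}^n\xi_i\) converge in law to \(N(0,\sigma^2)\).

\begin{proof}
Put \(G_n(t)=(N_n(t)-nt)/\sqrt n\). By the theorem just stated, \(G_n(\gamma)\) converges in law to \(N(0,\tau_\gamma^2)\).

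Fix \(x\in\mathbb R\) and let \(t_n=\gamma+x/\sqrt n\), which lies in \((0,1)\) for large \(n\). Set \(J_i=\ind{U_i\leq t_n}-\ind{U_i\leq\gamma}\). Then \(|\operatorname{cov}(J_0,J_j)|\) is at most \(|t_n-\gamma|\) by Cauchy--Schwarz, and at most \(4\theta(|j|)\) by bilinearity. Since \(\theta\) is summable,
\[
    \operatorname{Var}\left(G_n(t_n)-G_n(\gamma)\right)
    \leq\sum_{j\in\mathbb Z}\min\{|t_n-\gamma|,\,4\theta(|j|)\}
    \longrightarrow0.
\]
The difference is centered, so \(G_n(t_n)\) also converges in law to \(N(0,\tau_\gamma^2)\). Let \(c_n=(k_\gamma-n\gamma)/\sqrt n\), so that \(0\leq c_n\leq2/\sqrt n\). Then
\[
    \Pr{U_{(k_\gamma)}\leq t_n}
    =\Pr{G_n(t_n)\geq c_n-x}
    \longrightarrow\Phi(x/\tau_\gamma).
\]
The i.i.d.\ case of this limit reads \(\Pr{B_{n,k_\gamma}\leq t_n}\to\Phi(x/s_\gamma)\).

By Lemma~\ref{lem:area} and a change of variables,
\[
    \sqrt n\,W_1\!\left(\mathcal L(U_{(k_\gamma)}),\beta_{n,k_\gamma}\right)
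    =\int_{\mathbb R}
    \left|
    \Pr{U_{(k_\gamma)}\leq\gamma+\tfrac{x}{\sqrt n}}
    -\Pr{B_{n,k_\gamma}\leq\gamma+\tfrac{x}{\sqrt n}}
    \right|dx.
\]
The integrand vanishes when \(\gamma+x/\sqrt n\notin[0,1]\). Elsewhere, the variance bound of Appendix~\ref{app:mixing} and \eqref{eq:envelope} bound it by \(\min\{1,v/(x-c_n)^2\}\). It is thus at most \(1\) for \(|x|\leq4\) and at most \(4v/x^2\) for \(|x|>4\), uniformly in \(n\). By dominated convergence the integral tends to
\[
    \int_{\mathbb R}|\Phi(x/\tau_\gamma)-\Phi(x/s_\gamma)|\,dx
    =2|\tau_\gamma-s_\gamma|\int_0^\infty(1-\Phi(x))\,dx
    =\sqrt{\frac2\pi}\,|\tau_\gamma-s_\gamma|.
\]
The first equality holds because the difference of the two normal distribution functions is odd and has constant sign on \((0,\infty)\). The second claim of the theorem follows from \eqref{eq:decoupling} and the triangle inequality.
\end{proof}

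\end{document}
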